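# An Approximation Oracle for Restoring Edge-Connectivity after a Bounded Number of Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a $k$-edge-connected spanning subgraph of a graph $G$ with $n$ vertices and $m$ edges, where the edges outside $H$ have positive integer weights at most $W$. When some edges fail, one wants a minimum weight set of replacement edges that makes the surviving network $k$-edge-connected again. We prove that, for all fixed $k$, $f$ and $\varepsilon,\eta>0$, the network can be preprocessed deterministically in $O(m^{1+\eta}\log 2W)$ time so that, after any $f$ edge failures, a $(1+\varepsilon)$-approximate replacement set is found in $O(\log^3 m\cdot\log mW)$ time. The set is returned implicitly and can be listed in time linear in its size.

The case $k=2$, $f=1$ answers, up to the factor $1+\varepsilon$, a question of Galluccio and Proietti. For this case, with polynomially bounded weights, we also show that computing the exact optima for all failures is no harder than all-pairs shortest paths, and no easier than finding a minimum weight triangle.

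## 1. Introduction

Let $G=(V,E)$ describe the connections that can be set up among $n$ sites, and let a $k$-edge-connected spanning subgraph $H$ describe those in service. The other edges of $G$ are called *links*, and each can be activated at a given cost. After a set $F$ of edges fails, the network may no longer be $k$-edge-connected. It is then natural to keep everything that still works, and to activate a cheapest set of links that restores the connectivity. Such a *repair* is needed quickly, while $G$ and $H$ are known long in advance. We study how much of the work can be done beforehand.

Finding a cheapest repair is an instance of weighted edge-connectivity augmentation. This problem is NP-hard [8], and APX-hard already when a tree is to be made 2-edge-connected [14]. It can be approximated within 2 [11], and within $1.5+\varepsilon$ when the connectivity is raised by one [20]. Exact parameterized algorithms are known when the number of added links is small [13, 15]. However, the repair of even one failure may need $\Omega(n)$ links.

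Galluccio and Proietti [9] showed that for $k=2$ a single failure can be repaired optimally in $O(m\,\alpha(m,n))$ time. Treating every possible failure in this way takes $O(nm\,\alpha(m,n))$ time, and they singled out the improvement of this bound as their main open problem. For $k=1$ the corresponding questions concern spanning trees and are well understood, both for all single failures [19] and for multiple failures [4]. There are also efficient oracles that *test* connectivity after failures [7, 17, 18]. For $k\ge2$ we know of no earlier method that finds near-optimal repairs in sublinear time after almost-linear preprocessing, even for one failure.

In this paper we give such a method for every fixed connectivity $k$ and every fixed number $f$ of failures. Suppose that the weights are integers in $[1,W]$, and fix $\varepsilon,\eta>0$. After $O(m^{1+\eta}\log 2W)$ preprocessing time, each of the $\Theta(m^f)$ failure scenarios is solved within a factor $1+\varepsilon$ in $O(\log^3m\cdot\log mW)$ time (Theorem 5.4). The exponents do not depend on $k$, $f$ or $\varepsilon$. The hidden constants depend on all four parameters and are very large.

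In particular, all single failures can be handled within $1+\varepsilon$ in almost-linear total time. We also examine the exact version of the problem of [9], for polynomially bounded integer weights. All the optimal values can be computed within the time of all-pairs shortest paths, hence in $O(m+n^{2.9995})$ time by [2]. Conversely, an almost-linear exact algorithm would find a minimum weight triangle in almost-quadratic time, which is not known to be possible.

The oracle rests on three facts. First, after the failures the vertices can be arranged into a constant number of sequences, called *strips*, so that every cut with fewer than $k$ edges passes through at most one strip, at a single point. The long strips can be taken from a precomputed family of almost-linear total size. Second, one precomputed solution for a whole strip serves every interval of it, up to the cost of a few cheap links. Third, a near-optimal repair consists of a constant number of links and such intervals, and can be found by a search of constant depth.

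Some of the tools are borrowed. We use the decompositions of Korhonen [12]. Unbreakable decompositions were applied to failure oracles in [18], and range searching for reconnecting edges in [7]. Branching on the links that leave a well-connected set of small degree is an idea from parameterized augmentation algorithms [5, 13].

Section 2 fixes the notation, and Section 3 constructs the strips. Section 4 gives the augmentation algorithm, and Section 5 turns it into an oracle. Section 6 treats single failures, and Section 7 lists some open problems.

## 2. Basic definitions

Graphs are undirected and loopless, and may have parallel edges. For a graph $J$ and $X\subseteq V(J)$, let $\delta_J(X)$ be the set of edges that *cross* $X$, that is, have exactly one end in $X$. Let $d_J(X)=|\delta_J(X)|$. We use the standard inequalities

$$d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y),\tag{1}$$

$$d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y).\tag{2}$$

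A set $X$ is *thin* if $d_J(X)<k$, and *proper* if $\emptyset\ne X\ne V(J)$. Thus $J$ is $k$-edge-connected if and only if it has no proper thin set. We say that $X$ *splits* $Z$ if $Z\cap X$ and $Z\setminus X$ are both nonempty. The *classes* of $J$ are the maximal vertex sets that no thin set splits. They partition $V(J)$.

Let $L=E\setminus E(H)$ be the set of links, with weights $w:L\to\{1,\dots,W\}$. For $F\subseteq E$, a *repair* is a set $S\subseteq L\setminus F$ such that $H-F+S$ is $k$-edge-connected. The minimum weight of a repair is $\mathrm{opt}(F)$. The parameters $k,f\ge1$ and $\varepsilon,\eta\in(0,1]$ are constants. We use a RAM with words of $\Theta(\log mW)$ bits.

A *strip* $P$ is a sequence $C_1,\dots,C_r$ of disjoint nonempty vertex sets, called *cells*. We identify $P$ with their union. A *prefix* of $P$ is a set $C_1\cup\dots\cup C_i$ with $0\le i\le r$, and a *suffix* is the complement in $P$ of a prefix. Between any two consecutive cells there is a *gap*. An edge or link with both ends in $P$ *spans* the gaps that lie between its ends. The *width* $\omega(g)$ of a gap $g$ is the number of edges of $J[P]$ that span it.

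A *strip partition* of $J$ is a partition of $V(J)$ into strips such that:

- **(S1)** every thin set meets every strip in a prefix or a suffix;
- **(S2)** every thin set splits at most one strip.

So a thin set either is a union of strips, or splits one strip *at* one gap. An edge or link is *inner* if its ends lie in the same strip, and *outer* otherwise. The *size* of the partition is the number of strips plus the number of outer edges of $J$.

We need two known results. The first is obtained by contracting the edges of value at least $k$ in a Gomory–Hu tree and taking a leaf.

**Fact 2.1** [10]. *If $J$ is not $k$-edge-connected, then some class of $J$ is a proper thin set.*

**Fact 2.2** [12, Theorems 1.1 and 1.2]. *For constants $k$ and $K$, the following can be computed deterministically in linear time for any graph $J$.*

*(a) A tree and an assignment of the vertices of $J$ to its nodes, such that the nonempty nodes are the classes of $J$, and each tree edge divides $V(J)$ into two thin sets.*

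*(b) A tree decomposition in which adjacent bags share fewer than $K$ vertices, with the following property. If $A\cup B=V(J)$, $|A\cap B|<K$, and no edge joins $A\setminus B$ to $B\setminus A$, then every bag has fewer than $K$ vertices in $A$ or fewer than $K$ vertices in $B$.*

Parallel edges are handled by subdividing them in (a) and by merging them in (b).

## 3. Partitioning a graph into strips

After a failure, every proper thin set contains an end of a failed edge. We show that this property alone yields a small strip partition.

**Theorem 3.1.** *Let $J$ be a graph, and let $T$ be a set of at most $\tau$ vertices that meets every nonempty thin set. Then $J$ has a strip partition whose size is bounded by a function of $k$ and $\tau$, and which also satisfies:*

- **(S3)** *every thin set $X$ that splits a strip has $d_J(X)\ge k/2$.*

*For constant $\tau$, it can be computed in linear time.*

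*Proof.* By hypothesis,

$$d(Z)\ge k\quad\text{for every nonempty }Z\subseteq V(J)\setminus T.\tag{3}$$

Take the tree of Fact 2.2(a). Repeatedly delete empty leaves and suppress empty nodes of degree 2. Every leaf is now a nonempty thin set, so there are at most $\tau$ leaves. Call a node *special* if it meets $T$ or its degree is not 2. There are $O(\tau)$ special nodes and $O(\tau)$ tree edges incident with them. Make each nonempty special node a strip with one cell.

The other nodes form $O(\tau)$ paths. An edge of $J$ that lies neither within a special node nor within one path crosses the thin cut of a tree edge incident with a special node. Hence there are $O(k\tau)$ such edges.

Consider one path, with classes $C_1,\dots,C_r$. Its tree edges, together with the two at its ends, give thin sets $X_0\subset\dots\subset X_r$ with $C_i=X_i\setminus X_{i-1}$. Give *index* 0 to the vertices of $X_0$, index $i$ to those of $C_i$, and index $r+1$ to the rest. For $a<b$, an edge *jumps* the range $(a,b]$ if it joins $X_a$ to $V(J)\setminus X_b$. Fewer than $k$ edges jump any range.

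We divide a range $(a,b]$ into strips recursively, starting from $(0,r]$. Put $a_0=a$. While $a_j<b$, consider the edges of $\delta(X_{a_j})$ that do not jump $(a,b]$. There is at least one. Indeed, at least $k$ edges leave $C_{a_j+1}$ by (3), and fewer than $k$ of them lie in $\delta(X_{a_j+1})$, so one of them goes to $X_{a_j}$. Let $a_{j+1}$ be the largest index of an end of such an edge, or $b$ if that index exceeds $b$.

We obtain $a=a_0<\dots<a_s=b$ and *segments* $Z_j=X_{a_j}\setminus X_{a_{j-1}}$ with two properties:

- (i) for $1\le j<s$, every edge of $\delta(X_{a_{j-1}})$ that does not jump $(a,b]$ has an end in $Z_j$;
- (ii) every nonempty range $(a_{j-1},a_j-1]$ is jumped by more edges than $(a,b]$.

If $s>4k$, the classes in $Z_{2k+1}\cup\dots\cup Z_{s-2k}$, in their order, form one strip, the *middle* of the range. For each of the at most $4k$ other segments $Z_j$, make $C_{a_j}$ a strip with one cell, and recurse on $(a_{j-1},a_j-1]$ if it is nonempty.

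By (ii), the recursion has depth at most $k$. It therefore produces a bounded number of strips, in linear time. Each of them is the difference of two nested thin sets, so fewer than $2k$ edges leave it.

**Claim.** *Every thin set $Y$ meets the middle of a range in a prefix or a suffix.*

*Proof.* Call a segment *clean* if it contains no end of an edge of $\delta(Y)$. At most $2k-2$ segments are not clean. Hence there are clean segments $Z_i$ and $Z_l$ with $1\le i\le 2k-1$ and $s-2k+1\le l\le s-1$.

For a clean segment $Z$ we have $d(Z\cap Y)+d(Z\setminus Y)=d(Z)<2k$. By (3), $Y$ does not split $Z$. Complementing $Y$ if necessary, assume $Z_i\subseteq Y$.

Let $M=Z_{i+1}\cup\dots\cup Z_{l-1}$, which contains the middle. No edge with an end in $M$ jumps $(a,b]$. Applying (i) with $j=i$ and $j=l$, we see that every edge leaving $M$ ends in $Z_i\cup Z_l$.

If $Z_l\subseteq Y$, then $\delta(M\setminus Y)\subseteq\delta(Y)$, and (3) gives $M\subseteq Y$.

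Otherwise $Z_l\cap Y=\emptyset$. For $a_i\le h\le a_{l-1}$, the sets $Y$ and $X_h$ then agree on $Z_i\cup Z_l$. Inequality (2) in the graph $J[Z_i\cup M\cup Z_l]$ gives

$$d_J\big(M\cap(Y\setminus X_h)\big)+d_J\big(M\cap(X_h\setminus Y)\big)<2k.$$

By (3), one of these two sets is empty. Thus $Y\cap M$ is a union of cells that is comparable under inclusion with every prefix of $M$. So it is a prefix. ∎

The strips built so far satisfy (S1). Call a gap *narrow* if its width is less than $k/2$. The cells between two narrow gaps of a strip $P$ send fewer than $k$ edges to the rest of $P$. By (3), they send an edge out of $P$. Hence $P$ has at most $2k$ narrow gaps.

Cut every strip at its narrow gaps, once. This preserves (S1), and the size remains bounded. Suppose that a thin set $X$ splits a new strip. Then it splits the old strip $P$ containing it at a gap that is not narrow. So $\delta(X)$ contains at least $k/2$ edges of $J[P]$, which proves (S3). This can happen for only one old strip, because $d(X)<k$, and at only one gap of it, by (S1). This proves (S2). ∎

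## 4. Augmenting a graph with a strip partition

In this section $J$ is a graph with a strip partition of size $O(1)$, and there are at most $m$ available links. A repair is a set of available links that makes $J$ $k$-edge-connected, and $\mathrm{opt}$ is its minimum weight. We assume that $J$ is not $k$-edge-connected, since otherwise the empty set is optimal.

### 4.1. Description of the algorithm

Fix a threshold $t>0$. A link is *light* if it is inner and has weight at most $t$.

A *patch* is a pair $(I,\theta)$, where $I$ is a nonempty interval of gaps of one strip and $\theta\in\{0,\dots,k\}$. A set of light links *realizes* the patch if every $g\in I$ is spanned by at least $\theta-\omega(g)$ of them.

For each strip $P$ and each $\theta$, call a gap $g$ *good* if at least $\theta-\omega(g)$ light links span it. Fix a minimum weight set $R=R(P,\theta,t)$ of light links that meets this demand at all good gaps of $P$. Let $R[I]$ consist of the links of $R$ that span some gap of $I$. If all gaps of $I$ are good, then $R[I]$ realizes $(I,\theta)$, and we define the *price* of the patch as

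$$p(I,\theta)=w(R[I]).$$

Otherwise the price is infinite. The price does not decrease when $I$ grows.

**Definition 4.1.** A *plan* $(A,\Pi)$ consists of a set $A$ of links that are not light and a set $\Pi$ of patches of finite price. These links and patches are its *elements*, and its *cost* is the sum of their weights and prices. The graph $J(A,\Pi)$ is obtained from $J+A$ by adding, at each gap $g$,

$$\max\big(\{0\}\cup\{\theta-\omega(g):(I,\theta)\in\Pi,\ g\in I\}\big)$$

*dummy edges* between fixed vertices of the two cells adjacent to $g$. The plan is *feasible* if $J(A,\Pi)$ is $k$-edge-connected.

An *anchor* of a plan is a class of $J(A,\Pi)$ that is a proper thin set of that graph. By Fact 2.1, every infeasible plan has an anchor. Thin sets of $J(A,\Pi)$ are thin in $J$, so (S1) and (S2) apply to them.

The algorithm uses constants $h$ and $D$, given by Lemma 4.4, and a guess $\beta$ for the optimum. Put $\sigma=\varepsilon\beta/D$. A *budget* is a multiple of $\sigma$ in $[0,2\beta+\sigma]$. From a proper thin set $X$ of $J(A,\Pi)$, the following *moves* extend the plan.

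- **Link move.** Choose strips $P$ and $Q$, possibly equal, a budget $b$, and one of the two extremities of $Q$. Consider the links outside $A$ that are not light, have weight at most $b$, and join $X\cap P$ to $Q\setminus X$. Add to $A$ one whose end in $Q\setminus X$ lies in a cell nearest to the chosen extremity.
- **Patch move.** If $X$ splits a strip at a gap $g$, choose $\theta$ and a budget $b$. Add to $\Pi$ the patch $(I,\theta)$, where $I$ is the longest interval that starts at $g$, extends away from $X$, and has price at most $b$.

A move is unavailable if the required link or interval does not exist. There are $O(1)$ moves from any set $X$.

For every power of two $\beta\in[1,2mW]$ and every $t\in\{\beta/2,\dots,\beta/2^h\}$, the algorithm tries all sequences of at most $D$ moves, starting from the empty plan. At each step, $X$ ranges over a list of $O(1)$ proper thin sets that includes all anchors; Section 5.3 computes this list. The algorithm returns the cheapest feasible plan found, or reports that there is no repair.

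### 4.2. Correctness of the algorithm

**Lemma 4.2.** *If $(A,\Pi)$ is feasible, then $A$ together with the sets $R[I]$ of its patches is a repair, of weight at most the cost of the plan.*

*Proof.* Let $X$ be a proper thin set of $J$. If no dummy edge crosses $X$, then $d_{J+A}(X)\ge k$. Otherwise $X$ splits a strip at a gap $g$, and only the dummy edges at $g$ cross it. Their number is $\theta-\omega(g)$ for some $(I,\theta)\in\Pi$ with $g\in I$. At least that many links of $R[I]$ cross $X$. These links are light, so none belongs to $A$. ∎

We shall use the following observation twice.

> $(\ast)$ If more than $2k$ links of a set $S$ span a gap $g$, then $S$ has a link $e$ spanning $g$ such that every gap spanned by $e$ is spanned by $k$ other links of $S$.

To see this, consider the links of $S$ that span $g$. Set aside $k$ that extend farthest to the left and $k$ that extend farthest to the right. Any remaining one can serve as $e$.

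**Lemma 4.3.** *If a set $S$ of light links realizes $(I,\theta)$, then $p(I,\theta)\le w(S)+4kt$.*

*Proof.* All gaps of $I$ are good. Let $R^\circ$ consist of the links of $R[I]$ that span only gaps of $I$. The set $(R\setminus R^\circ)\cup S$ meets the demand at every good gap, so $w(R^\circ)\le w(S)$. Every other link of $R[I]$ spans the first or the last gap of $I$. By $(\ast)$ and the minimality of $R$, there are at most $4k$ such links. ∎

**Lemma 4.4.** *There are constants $h$ and $D$ with the following property. If $\mathrm{opt}\le\beta$, then for some $t\in\{\beta/2,\dots,\beta/2^h\}$ there is a feasible plan with at most $D$ elements and cost at most $\mathrm{opt}+\varepsilon\beta$.*

*Proof.* Let $S$ be an optimal repair. An inner link crosses a thin set only if that set splits its strip at a gap spanned by the link. By $(\ast)$ and minimality, at most $2k$ links of $S$ span any gap.

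Next, at most $4k$ links of $S$ join two distinct strips $P$ and $Q$. Otherwise, set aside $k$ of them with leftmost ends in $P$ and $k$ with rightmost ends in $P$, do the same for $Q$, and let $e$ be another one. Suppose that $e$ crosses a thin set $X$. By (S2) and symmetry, we may assume that $X\cap Q=\emptyset$. Then $X\cap P$ is a prefix or suffix containing an end of $e$, so $k$ of the links set aside also cross $X$. Thus $e$ is redundant, a contradiction.

Hence there is a constant $c$ that bounds the number of strips plus twice the number of outer edges of $J+S$. Let $t_j=\beta/2^j$, and let $n_j\le2^j$ be the number of links of $S$ heavier than $t_j$. For a link $e$, the values $t_j<w(e)$ sum to less than $2w(e)$. Therefore

$$\sum_{j\ge1}(c+2n_j)\,t_j\le(c+4)\beta .$$

Put $h=\lceil 8k(c+4)/\varepsilon\rceil$. For some $j\le h$, the threshold $t=t_j$ satisfies

$$8kt\,(c+2n_j)\le\varepsilon\beta.\tag{4}$$

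Let $A$ consist of the links of $S$ that are not light. Mark every cell that contains an end of a link of $A$ or of an outer edge of $J$. A *run* is a maximal interval of gaps with no marked cell between two of them. There are at most $c+2n_j$ runs.

Let $\ell(g)$ be the number of light links of $S$ that span $g$. For each run $I$, put into $\Pi$ the patch $(I,\theta_I)$, where

$$\theta_I=\min\Big\{k,\ \min_{g\in I}\big(\omega(g)+\ell(g)\big)\Big\}.$$

This patch is realized by the light links of $S$ that span a gap of $I$. All but at most $4k$ of these span only gaps of $I$. By Lemma 4.3 and (4), the cost of $(A,\Pi)$ is at most

$$w(S)+8kt\,(c+2n_j)\le\mathrm{opt}+\varepsilon\beta.$$

The plan has at most $D=2c+3\cdot2^h$ elements.

To check feasibility, let $X$ be a proper thin set of $J$. If $X$ splits no strip, then all links of $S$ that cross it belong to $A$. Otherwise $X$ splits a strip at a gap of some run $I$. Let $\mu$ be the total number of outer edges of $J$ and links of $A$ that cross $X$. The degree of $X$ in $J(A,\Pi)$ is at least $\mu+\theta_I$, so we may assume $\theta_I<k$.

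Obtain $X'$ from $X$ by moving the split to a gap $g'\in I$ with $\omega(g')+\ell(g')=\theta_I$. Only unmarked cells change sides, and $X'$ is proper. Hence $\mu+\theta_I=d_{J+S}(X')\ge k$. ∎

**Lemma 4.5.** *Suppose that, for the threshold $t$, there is a feasible plan with at most $D$ elements and cost $z\le2\beta$. Then some sequence of at most $D$ moves, each made from an anchor, leads from the empty plan to a feasible plan of cost at most $z+\varepsilon\beta$.*

*Proof.* Along with the current plan $(A,\Pi)$ we maintain a *completion* $(A^*,\Pi^*)$. This is a plan such that $A\cap A^*=\emptyset$ and $(A\cup A^*,\Pi\cup\Pi^*)$ is feasible. Initially the completion is the given plan.

Assign to each element of the completion the smallest budget that is at least its cost. Let $\Phi$ be the cost of the current plan plus the sum of these budgets. Initially $\Phi\le z+D\sigma=z+\varepsilon\beta$. It suffices to show that, while the current plan is infeasible, we can remove an element from the completion, using at most one move and without increasing $\Phi$.

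Let $J_1=J(A,\Pi)$ and $J_2=J(A\cup A^*,\Pi\cup\Pi^*)$, so that $J\subseteq J_1\subseteq J_2$. Let $X$ be an anchor of the current plan. Some edge of $J_2$ that is not in $J_1$ crosses $X$. There are two cases.

*Case 1: the edge is a link $e=uv\in A^*$, with $u\in X$.* Let $P$ and $Q$ be the strips containing $u$ and $v$. If $J_2-e$ is $k$-edge-connected, simply remove $e$ from $A^*$.

Otherwise, every proper thin set of $J_2-e$ has degree $k-1$ and separates $u$ from $v$. By (1), those that contain $u$ are closed under union. Let $Y$ be the largest. Each of them contains $X$, because $X$ is a class of $J_1\subseteq J_2-e$. It follows that every link from $X$ to the complement of $Y$ crosses all proper thin sets of $J_2-e$.

By (S1), $Q\setminus Y$ is a prefix or a suffix of $Q$, and it contains $v$. Make the link move with $P$, $Q$, the budget of $e$, and the corresponding extremity of $Q$. Since $e$ is a candidate, the move selects a link $e'$ from $X$ to $Q\setminus Y$.

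If $e'\in A^*$, remove $e'$ from $A^*$; this leaves $J_2$ unchanged. If $e'\notin A^*$, remove $e$ from $A^*$; the graph $J_2-e+e'$ is $k$-edge-connected. In both cases $\Phi$ does not increase.

*Case 2: the edge is a dummy edge at a gap $g$.* Then $X$ splits a strip at $g$, and $g\in I^*$ for some $(I^*,\theta)\in\Pi^*$. Make the patch move with $\theta$ and the budget of this patch, and remove the patch from $\Pi^*$. Again $\Phi$ does not increase.

Since prices are monotone, the new interval contains $g$ and all gaps of $I^*$ on the side away from $X$. So the only edges of $J_2$ that can disappear have both ends in $X$. A proper thin set of the new combined graph would be thin in $J_1$, and so would not split $X$. It would therefore have lost no edge of $J_2$, which is impossible. ∎

Take $\beta$ with $\mathrm{opt}\le\beta<2\,\mathrm{opt}$. Lemmas 4.4 and 4.5 show that, whenever a repair exists, the algorithm returns a feasible plan of cost at most

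$$\mathrm{opt}+2\varepsilon\beta\le(1+4\varepsilon)\,\mathrm{opt}.\tag{5}$$

## 5. Implementing the algorithm as an oracle

We return to $G$ and $H$, and put $K=k+f$. We first bound the degrees of $H$. Replace each vertex $v$ by a path on $d_H(v)$ vertices, with $K$ parallel edges between consecutive vertices. Attach each edge of $H$ at $v$ to its own vertex of the path, and all links at $v$ to the first vertex.

A cut with fewer than $K$ edges splits none of these paths. Hence the new graph is $k$-edge-connected and has the same repairs. From now on $H$ has $N\le 2m$ vertices and maximum degree at most $\Delta=2K+1$.

### 5.1. Storing the strips

We view a laminar family that contains $V$ and all singletons as a rooted tree.

**Lemma 5.1.** *In $O(N\log^2N)$ time one can construct such a family $\mathcal H$, of depth $O(\log^2N)$, together with the sets $\delta_H(U)$ for $U\in\mathcal H$, so that:*

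*(a) $d_H(U)<2K\Delta$ for every $U\in\mathcal H$;*

*(b) if $U\in\mathcal H$ and $d_H(X)<K$, then $X$ or $V\setminus X$ meets at most $q=K(\Delta+2)$ children of $U$.*

*Proof.* Root the tree decomposition of Fact 2.2(b), and assign each vertex to the highest bag containing it. Let $V_x$ be the set of vertices assigned to the subtree of a node $x$. Every neighbour of $V_x$ outside $V_x$ lies in the bags of both $x$ and its parent, so $d_H(V_x)<K\Delta$.

Start with the family of all nonempty sets $V_x$ and all singletons. For a non-singleton member, take the lowest node $x$ that defines it. Its children are the singletons assigned to $x$ and the nonempty sets $V_y$ for the children $y$ of $x$.

Let $d_H(X)<K$. Apply Fact 2.2(b), taking for $A$ the set $X$ with its neighbours and for $B$ the set $V\setminus X$. After complementing $X$ if necessary, fewer than $K$ vertices of the bag of $x$ lie in $X$. Suppose that $X$ meets a child $V_y$. Since $H$ is connected, some edge leaves $X\cap V_y$. This edge either belongs to $\delta_H(X)$ or ends at a vertex of $X$ in the bag of $x$. Thus $X$ meets at most $K+K\Delta$ sets $V_y$ and at most $K$ singletons assigned to $x$. This proves (b) for the initial family.

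To reduce the depth, decompose the tree into heavy paths $U_1\supset\dots\supset U_r$, where $U_{i+1}$ is a largest child of $U_i$ and $U_r$ is a singleton. Put $U_{r+1}=\emptyset$. Replace each path by a balanced binary tree on the sequence of sets $U_i\setminus U_{i+1}$. Below $U_i\setminus U_{i+1}$ keep the other children of $U_i$, and suppress repeated sets.

Every new member has the form $U_i\setminus U_j$, which gives (a). Its children either number two or are children of a single old member, which gives (b). A root-to-leaf path meets $O(\log N)$ heavy paths, so the depth is $O(\log^2N)$. ∎

Order $V$ so that every member of $\mathcal H$ is an interval. Put $B=\lceil N^{\eta/3}\rceil$, and let the *rank* of $U\in\mathcal H$ be $\lfloor\log_B|U|\rfloor\le3/\eta$. A *cluster* is either a member of $\mathcal H$ other than $V$, or a difference $U\setminus U'$ of members $U'\subsetneq U$ of equal rank.

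For a given $U$, every such $U'$ has more than $|U|/B$ vertices, so there are at most $B$ of them at each depth. Hence

$$\text{every vertex lies in }O(B\log^4N)\text{ clusters.}\tag{6}$$

Every cluster $U$ is a proper set with $d_H(U)=O(1)$. Since $H$ is $k$-edge-connected, every nonempty thin set of $H[U]$ contains an end of an edge of $\delta_H(U)$. So Theorem 3.1 applies to $H[U]$. We store the resulting partition, its outer edges, and the strip and cell of each vertex of $U$. Its strips are called *stored strips*.

### 5.2. Assembling the strips after a failure

Let $1\le|F|\le f$, let $J=H-F$, and let $T$ be the set of ends of the edges of $F$.

**Lemma 5.2.** *In $O(\log^2N)$ time one can find a strip partition of $J$ of size $O(1)$, together with its outer edges and the cells of their ends. Each vertex of $T$ is a strip by itself. Every other strip is a stored strip, or a single cell that is a union of $O(1)$ intervals of $V$.*

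*Proof.* Call a member of $\mathcal H$ *active* if it meets $T$. The active members form a subtree with at most $2f$ leaves. Mark an active member if it is a singleton, has at least two active children, or has an active child of smaller rank. There are $O(f/\eta)$ marked members.

An unmarked active member has exactly one active child, and that child has the same rank. Consider a maximal path of unmarked active members. Let $U$ be its top, and let $U'$ be the marked member just below its bottom. Then $U\setminus U'$ is a cluster that avoids $T$. For a marked non-singleton $U$, let $Z_U$ be the union of its inactive children. These clusters, the nonempty sets $Z_U$, and the singletons of $T$ partition $V$ into $O(1)$ parts, each of degree $O(1)$.

We subdivide each $Z_U$. Regard two inactive children of $U$ as adjacent if an edge of $H$ joins them. By Lemma 5.1(a), this adjacency graph has bounded degree. Call a child *near* if it is within distance $q$ of an inactive child incident with $\delta_H(Z_U)$. There are $O(1)$ near children, and each is a cluster. Let $Z'_U$ be the union of the other inactive children. It is a union of $O(1)$ intervals and has degree $O(1)$.

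We claim that no thin set $X$ of $J$ splits $Z'_U$. We have $d_H(X)<K$. By Lemma 5.1(b), we may assume after complementing that $X$ meets at most $q$ children of $U$. Let $Y$ be the vertex set of a component of $H[X\cap Z_U]$. Since $Y$ avoids $T$,

$$d_J(Y)=d_H(Y)\ge k>d_J(X).$$

So some edge leaves $Y$ without leaving $X$, and this edge must leave $Z_U$. As $Y$ is connected and meets at most $q$ children, all of those children are near. Thus $X\cap Z'_U=\emptyset$, which proves the claim.

Make each nonempty $Z'_U$ and each singleton of $T$ a strip with one cell. Replace each of the clusters obtained above, including the near children, by its stored strips.

These clusters avoid $T$, so $J$ and $H$ induce the same graph on each of them. A thin set of $J$ therefore meets each cluster $U$ in a thin set of $H[U]$. This gives (S1), and it gives (S2) within a cluster. By (S3), a thin set cannot split strips in two different clusters. So (S2) holds as well.

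The construction takes $O(1)$ walks along root-to-leaf paths of $\mathcal H$ and $O(1)$ dictionary searches. Every outer edge is stored either with one of the clusters used or with one of the $O(1)$ members of $\mathcal H$ that define the parts. ∎

### 5.3. Performing the moves

We run the algorithm of Section 4 on $J$, with the links of $L\setminus F$ available. Every strip that has a gap is a stored strip avoiding $T$. Its widths, inner links and prices therefore do not depend on $F$.

**Lemma 5.3.** *After $O(m^{1+\eta}\log2W)$ preprocessing time, the following take $O(\log^3m)$ time for a plan with $O(1)$ elements: testing feasibility, listing $O(1)$ proper thin sets that include all anchors, and performing a move.*

*Proof. Anchors.* Mark the cells that contain an end of an outer edge of $J$ or of a link of $A$. Divide the gaps into $O(1)$ intervals, such that the gaps of an interval belong to the same patches and have no marked cell between them.

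There are $O(1)$ proper unions of strips, and we test each directly. Every other proper thin set belongs to one of $O(1)$ nested families. A family is specified by the interval that contains the split gap $g$, the choice of prefix or suffix, and the other strips included. Within a family, the degree in $J(A,\Pi)$ is

$$\mu+\max\{\omega(g),\theta\},$$

where $\mu$ and $\theta$ do not depend on $g$.

For each gap and each $i\le k$, store the nearest gap of width less than $i$ in each direction, counting the gap itself. Then the smallest thin member of a family, if there is one, is found in constant time. List these members and the thin proper unions of strips. The list is empty exactly when the plan is feasible. An anchor is a minimal nonempty thin set, so it appears in the list.

*Patch moves.* The thresholds are powers of two, so they define only $O(\log2W)$ different sets of light links. For each of these, each stored strip $P$ and each $\theta$, we compute $R(P,\theta,t)$ by the usual flow formulation of interval covering [1].

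The nodes are the cells, and $k$ units are sent from the first to the last. Each light link gives a forward arc of capacity 1 and cost equal to its weight. Each gap gives a free backward arc of infinite capacity, and a free forward arc whose capacity is $k$ minus the demand. Here the demand is $\max\{0,\theta-\omega(g)\}$ at a good gap, and 0 at any other gap. A set of links meets the demands exactly when it is the set of links used by an integral flow of value $k$. So $k$ shortest path computations suffice.

For $I=[x,y]$, the weight of $R[I]$ is the weight of the links whose first gap is at most $y$, minus the weight of those whose last gap is less than $x$. We store these prefix sums, and prefix counts of the gaps that are not good. A patch move is then a binary search. We also store $R$ sorted by first gap, and the at most $2k$ links of $R$ that span each gap. Then $R[I]$ can be listed in $O(1+|R[I]|)$ time.

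*Link moves.* A *sequence* is either a stored strip, with cell numbers as positions, or the ordered set $V$. For every ordered pair of sequences, consider the links $uv$ with $u$ in the first and $v$ in the second. Represent each such link by the point

$$(\text{position of }u,\ \text{position of }v,\ w(uv)).$$

Store each nonempty point set in a range tree [3] whose last level is sorted by the second coordinate. By (6), there are $O(mB^2\log^8N)$ points in all.

In a link move, each of $X\cap P$ and $Q\setminus X$ is a union of $O(1)$ intervals of a sequence. The weight must lie in $[1,b]$ if $P\ne Q$, and in $(t,b]$ if $P=Q$. This gives $O(1)$ boxes. In each we retrieve the first $|F\cup A|+1$ points in the required order of the second coordinate, and discard the links of $F\cup A$. This takes $O(\log^3m)$ time.

Since $B^2=O(m^{2\eta/3})$, bound (6) shows that all these structures, and the partitions of Section 5.1, are built within the stated time. ∎

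### 5.4. Analysis of the oracle

We can now prove the main result.

**Theorem 5.4.** *Fix integers $k,f\ge1$ and reals $\varepsilon,\eta>0$. Let $G$ have $m$ edges, let $H$ be a $k$-edge-connected spanning subgraph, and let the links have integer weights in $[1,W]$. In $O(m^{1+\eta}\log2W)$ time and space, one can deterministically build a data structure with the following property.*

*Given any $F\subseteq E$ with $|F|\le f$, it decides in $O(\log^3m\cdot\log mW)$ time whether a repair exists. If so, it returns within the same time a number $z$ and an $O(1)$-word description of a repair $S$ such that*

$$\mathrm{opt}(F)\le w(S)\le z\le(1+\varepsilon)\,\mathrm{opt}(F).$$

*The set $S$ can be listed in $O(1+|S|)$ further time.*

*Proof.* We may assume $F\ne\emptyset$. Compute the partition of Lemma 5.2. If the empty plan is feasible, return it. Otherwise run the algorithm of Section 4.1 with $\varepsilon/4$ in place of $\varepsilon$, and return the resulting plan, its threshold and its cost. Correctness follows from Lemma 4.2 and (5).

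There are $O(\log mW)$ pairs $(\beta,t)$, and each has a search tree of constant size. Lemma 5.3 gives the time bounds. Finally, $S$ is the union of $O(1)$ sets, each of which can be listed in linear time. ∎

The oracle also handles *site* failures, provided that $F$, still of size at most $f$, contains all edges of $H$ at the failed sites. Each vertex of the path that replaces a failed site then lies in $T$, and that path is a component of $H-F$. Discarding these one-vertex strips leaves a strip partition of the surviving network, to which Section 4 applies.

Two features of Theorem 5.4 are unavoidable, already for $k=2$.

First, the dependence on $f$ cannot be polynomial for every fixed $\varepsilon$, unless P = NP. Double every edge of a tree and let one copy of each edge fail. The result is the APX-hard tree augmentation problem [14].

Second, the space must grow with the number of links. Let $H$ be a star with doubled edges. Give each leaf a unit link to the centre, and place an arbitrary simple graph of unit links on the leaves. If one edge fails at each of two leaves, the optimum is 1 when those leaves are linked, and 2 otherwise. An oracle for $f=2$ with ratio below 2 therefore determines that graph. For $4n\le m\le n^2/4$, this requires $\Omega(m)$ bits.

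## 6. Restoring 2-edge-connectivity after every single failure

Querying the oracle once for each edge of $H$ gives the following.

**Corollary 6.1.** *For fixed $k,\varepsilon,\eta$ and integer weights in $[1,W]$, descriptions of $(1+\varepsilon)$-approximate repairs for all repairable single edge failures can be computed in $O(m^{1+\eta}\log2W)$ total time.*

For $k=2$ this is the approximate form of the problem posed in [9]. We now turn to the exact values, and write $\mathrm{opt}(e)$ for $\mathrm{opt}(\{e\})$. Here $G$ and $H$ are the original graphs, on $n$ vertices.

**Theorem 6.2.** *Suppose that all-pairs shortest paths in $n$-vertex digraphs with polynomially bounded nonnegative integer weights can be computed in $O(n^\gamma)$ time, where $\gamma>2$. Then, for $k=2$ and polynomially bounded $W$, all values $\mathrm{opt}(e)$ can be computed in $O(m+n^\gamma)$ time. By [2], one may take $\gamma=2.9995$.*

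*Proof.* An edge that lies in no 2-edge cut of $H$ has $\mathrm{opt}(e)=0$. The other edges fall into groups, which are the cycles of the cactus of $H$ [6]. Deleting a group of $s$ edges leaves $s$ components, each 2-edge-connected or a single vertex, and the group joins them in a ring. If an edge of the group fails, the ring becomes a path. A set of links is a repair exactly when it covers every edge of this path.

There is a subgraph of $H$ with at most $3n$ edges and the same cuts of size at most 2, computable in linear time [16]. Hence the ring sizes sum to at most $3n$, and all rings can be found in $O(m+n^2)$ time by repeated bridge computations.

Only two edges leave a component of a ring. So the component is a union of $O(1)$ intervals in the preorder of a spanning tree of $H$. Build a range-minimum table for the $n\times n$ matrix of cheapest links, in $O(m+n^2\log^2n)$ time. It gives the cheapest link between any two components in constant time.

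Number the components of one ring $1,\dots,s$, and let $w(x,y)$ be the resulting link weights, infinite if there is no link. For $x\le y$, let $\rho(x,y)$ be the minimum weight of a set of links within $[x,s]$ that covers $[x,y]$. Sorting a minimal cover by left ends shows that $\rho$ is the distance function of the acyclic digraph with arcs $x\to y$, for $x<y$, of length $\min_{z\ge y}w(x,z)$. Symmetrically, for $y\le x$, let $\lambda(x,y)$ be the minimum weight of a cover of $[y,x]$ by links within $[1,x]$. The remaining entries of $\rho$ and $\lambda$ are infinite.

Let the failed edge be $e=(i,i+1)$, with $i<s$. The links that cover the ring edge $(s,1)$ are the links $(a,b)$ with $a\le i<b$. Such a link also covers $[1,a]$ and $[b,s]$. Among the links of this kind in a repair, only one with the largest $a$ and one with the smallest $b$ are needed. These are either the same link or two different links. Hence $\mathrm{opt}(e)$ is the smaller of

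$$\min_{a\le i<b}\big\{\lambda(i,a)+w(a,b)+\rho(i+1,b)\big\}$$

and

$$\min_{a\le i<b}\big\{\lambda(i,a)+w(a,b)\big\}+\min_{a\le i<b}\big\{w(a,b)+\rho(i+1,b)\big\}.$$

Given the min-plus products of $\lambda$ with $w$ and of $\rho$ with $w$, these expressions are evaluated for all $i$ in $O(s^2)$ time. Each product is a shortest path computation on $3s$ vertices. The failure of $(s,1)$ is handled by rotating the numbering once. The ring thus takes $O(s^\gamma)$ time, and summing over the rings proves the theorem. ∎

**Theorem 6.3.** *Consider a complete tripartite graph with parts of size $p$ and integer weights in $[0,M]$, where $M\ge1$. In $O(p^2)$ time, finding the minimum weight of a triangle in it reduces to computing all values $\mathrm{opt}(e)$ for $k=2$, where $H$ is a cycle on $4p$ vertices, $m=O(p^2)$ and $W=O(pM)$.*

*Proof.* Write the weight of the triangle $(i,j,l)$ as $\varphi(i,j)+\chi(j,l)+\psi(i,l)$. Let $H$ be the cycle

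$$a_1,\dots,a_p,\ x_1,y_1,\dots,x_p,y_p,\ b_1,\dots,b_p .$$

Put $C=3M+1$ and $\Gamma=C(2p+1)$. For all $i,j,l$, introduce links with the weights

$$\begin{aligned}
w(a_ix_j)&=2\Gamma+C(p-i)+\varphi(i,j),\\
w(y_jb_l)&=2\Gamma+Cl+\chi(j,l),\\
w(a_ib_l)&=\Gamma+C(p+i-l)+\psi(i,l).
\end{aligned}$$

Let $x_jy_j$ fail. Every repair contains a link $a_ix_j$ and a link $y_jb_l$. It also contains a further link, since neither of these covers $b_pa_1$. If its weight is less than $6\Gamma$, there is exactly one further link, of the form $a_{i'}b_{l'}$.

These three links form a repair if and only if $i'\ge i$ and $l'\le l$. Their weight is

$$5\Gamma+2Cp+C(i'-i)+C(l-l')+\varphi(i,j)+\chi(j,l)+\psi(i',l').$$

For such a repair, this is less than $6\Gamma$ exactly when $i'=i$ and $l'=l$. Hence $\mathrm{opt}(x_jy_j)-5\Gamma-2Cp$ is the minimum weight of a triangle with middle index $j$. ∎

An exact version of Corollary 6.1 would therefore solve the minimum weight triangle problem, with polynomially bounded weights, in $O(p^{2+\eta})$ time for every $\eta>0$. That problem is equivalent to all-pairs shortest paths under subcubic reductions [21].

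## 7. Conclusions

For fixed connectivity and a fixed number of failures, almost-linear preprocessing prepares a network to react near-optimally to every failure scenario. Each reaction takes polylogarithmic time, apart from listing the chosen links. For single failures in 2-edge-connected networks with polynomially bounded weights, computing all exact values lies between minimum weight triangle and all-pairs shortest paths.

Several questions remain. Can the factor $m^\eta$ be replaced by a polylogarithmic one? Can the dependence on $k$ and $1/\varepsilon$ be made polynomial? Our bound on the size of the search is doubly exponential in $1/\varepsilon$, so this matters for any practical use. Finally, is there a similar oracle for restoring $k$-vertex-connectivity? Theorem 3.1 starts from a Gomory–Hu tree, which has no counterpart for vertex cuts.
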